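# On the order of the semidefinite relaxations for the handicap of a $\mathcal P$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** De Klerk and E.-Nagy introduced semidefinite upper bounds $\kappa^{(t)}$ that converge to the handicap of a $\mathcal P$-matrix as the order $t$ grows. We study their worst case over integer $\mathcal P$-matrices of fixed dimension $n\ge3$ and bit size $L$. The bound first becomes finite at order $\Theta(L)$. From a constant multiple of this order it equals $2^{\Theta(L^2)}$ up to an order exponential in $L$, although the handicap is $2^{O(L)}$. We also give a $5\times5$ $\mathcal P$-matrix for which no order is exact.

The main tool is a general result on Putinar's theorem. A normalized polynomial system of fixed size and degree, which includes a ball constraint and is infeasible with margin $\varepsilon$, has a certificate of infeasibility of degree $O(\log(1/\varepsilon))$ in its quadratic module. This order is optimal.

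**Keywords** Handicap · $\mathcal P$-matrix · Putinar's Positivstellensatz · Semidefinite programming

**Mathematics Subject Classification** 90C33 · 90C22 · 14P10

## 1 Introduction

In the linear complementarity problem (LCP) one seeks $x\ge0$ with $Mx+q\ge0$ and $x^T(Mx+q)=0$. The running time of interior point methods for this problem is governed by the following parameter of Kojima et al. [9]. Throughout, $\psi_i(x):=x_i(Mx)_i$.

**Definition 1** The *handicap* $\hat\kappa(M)$ of $M\in\mathbb R^{n\times n}$ is the least $\kappa\ge0$ such that
$$x^TMx+4\kappa\sum_{i=1}^n\max\{0,\psi_i(x)\}\ge0\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

Matrices of finite handicap are called sufficient. They include the $\mathcal P$-matrices, whose principal minors are all positive. De Klerk and E.-Nagy [6] showed that the handicap can be exponentially large. E.-Nagy and Végh [7] proved that it is at most $2^{O(L)}$ for a sufficient matrix of bit size $L$. Ma, Végh and Vladu [12] obtained an iteration bound proportional to $\sqrt{1+\hat\kappa(M)}$, and showed that recognizing sufficiency is coNP-complete.

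To certify upper bounds on the handicap, [6] proposed a hierarchy of semidefinite programs (SDPs) in the style of Lasserre [10]. For a $\mathcal P$-matrix its values $\kappa^{(1)}\ge\kappa^{(2)}\ge\cdots$ tend to $\hat\kappa(M)$. This does not say when a finite bound appears, or how good it is. Finite convergence was also left open in [6]. We prove the following.

- For every integer $\mathcal P$-matrix, order $O(nL\log n)$ gives a finite bound, of size $2^{O(nL^2\log n)}$ (Theorem 2).
- For fixed $n\ge3$ both estimates are sharp in $L$. In the worst case the bound stays at $2^{\Theta(L^2)}$ up to order $2^{\Omega(L)}$ (Theorem 3).
- Finite convergence fails for some $5\times5$ $\mathcal P$-matrix (Theorem 5).

The first statement rests on a result about arbitrary polynomial systems with a ball constraint. The effective forms of Putinar's theorem known to us give degrees that grow at least like a power of the reciprocal margin $1/\varepsilon$. For certificates of *infeasibility*, and systems of fixed size and degree, we show that the correct order is $\log(1/\varepsilon)$ (Theorems 1 and 4). Consequently, moving the objective into the constraints makes Lasserre's hierarchy converge exponentially fast on every feasible problem with a ball constraint, without any regularity assumption.

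These are results on degrees. They do not settle the complexity of the LCP with sufficient matrices, and the additive constant in Theorem 1 is very large in general. For $\mathcal P$-matrices we replace that constant by $2n+2$.

### 1.1 Outline of the paper

Section 2 recalls the relaxations and the known degree bounds. Section 3 proves the logarithmic bound, and Sect. 4 applies it to $\mathcal P$-matrices. Section 5 contains the matching lower bounds. Finite convergence is treated in Sect. 6.

### 1.2 Notation

The bit size of an integer matrix is $L=\sum_{i,j}(1+\lceil\log_2(1+|m_{ij}|)\rceil)$. All its minors are at most $2^L$ in absolute value. Norms are Euclidean or spectral, and $\mathbb S$ is the unit sphere. We abbreviate "sum of squares of polynomials" to SOS.

For $g=(g_1,\dots,g_m)$ and a polynomial $h$, we denote by $Q_k(g;h)$ the set of sums
$$s_0+\sum_js_jg_j+rh,$$
where the $s_j$ are SOS, $r$ is a polynomial, and every term has degree at most $k$. We write $Q_k(g)$ if $h=0$.

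## 2 A review of the relaxations and of degree bounds

### 2.1 The relaxations

Let $p_\kappa(x,\alpha):=x^TMx+4\kappa\sum_i\alpha_i$. Condition (1) is equivalent to $p_\kappa\ge0$ on
$$\mathcal K:=\{(x,\alpha):\ \|x\|=1,\ \alpha_i\ge\psi_i(x),\ \alpha_i\ge0,\ \|\alpha\|\le\|M\|\}.$$
The value $\kappa^{(t)}(M)$ of [6, Sect. 6] is the infimum of the $\kappa\ge0$ that admit an identity
$$p_\kappa=s_0+\sum_{j=1}^n(\alpha_j-\psi_j)s_j+\sum_{j=1}^n\alpha_js_{n+j}+(\|M\|^2-\|\alpha\|^2)s_{2n+1}+(1-\|x\|^2)r.\tag{2}$$
Here the $s_j$ are SOS in $(x,\alpha)$, $\deg s_0\le2t$, and the other multipliers have degree at most $2t-2$. If there is no such identity, $\kappa^{(t)}(M)=\infty$.

### 2.2 Degree bounds for certificates

If the system $g\ge0$ has no real solution, the Krivine–Stengle theorem gives an identity
$$-1=\sum_{J\subseteq\{1,\dots,m\}}\sigma_J\prod_{j\in J}g_j,\qquad\sigma_J\text{ SOS}.\tag{3}$$
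For $m$ polynomials of degree at most $d$ in $N$ variables, the degrees of the terms can be bounded by a number $D(N,m,d)$ that is independent of the coefficients. Lombardi, Perrucci and Roy [11] give a tower of five exponentials.

Putinar's theorem [17] avoids the products in (3) when a ball constraint is present. Effective versions for polynomials $f\ge\varepsilon$ are due to Nie and Schweighofer [16] and to Baldi and Mourrain [1]. For such representations of $f$, a power of $1/\varepsilon$ is unavoidable [2, 18]. Nie [15] proved finite convergence of Lasserre's hierarchy under generic optimality conditions. Table 1 compares the three kinds of certificate.

**Table 1** Worst-case degree as the margin $\varepsilon$ tends to zero, for fixed size and degree

| Certificate | Degree | Reference |
|---|---|---|
| Infeasibility, with products | $O(1)$ | [11] |
| Positivity on a fixed set, without products | a power of $1/\varepsilon$ | [1, 2, 18] |
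| Infeasibility, without products | $\Theta(\log(1/\varepsilon))$ | Theorems 1 and 4 |

### 2.3 Univariate polynomials

We use two classical facts. The first is the Markov–Lukács theorem [19, Sect. 1.21]. A polynomial of degree at most $2\nu$ that is nonnegative on $[a,b]$ has the form $\tau_0+(u-a)(b-u)\tau_1$, where $\tau_0,\tau_1$ are SOS of degrees at most $2\nu$ and $2\nu-2$.

The second is Bernstein's growth inequality [5]. If $\deg f\le k$ and $|f|\le1$ on $[-1,1]$, then $|f(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^k$ for $z\in\mathbb C$. In particular,
$$|f(z)|\le e^{k|z|}\quad(z\in\mathbb C),\qquad|f(\pm(1+\delta))|\le e^{k\sqrt{2\delta}}\quad(\delta\ge0).\tag{4}$$

## 3 How large must the degree of a certificate of infeasibility be?

We remove the products from (3). After multiplication by an SOS, each constraint becomes a difference of two squares, the first of which dominates. The construction is a form of Newman's rational approximation of the sign function [14]. Beigel, Reingold and Spielman [3] used it in a related way to express conjunctions of threshold conditions.

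Fix $m\ge1$ and $0<\varepsilon\le1/2$, and put
$$\ell:=\lceil\log_2(1/\varepsilon)\rceil,\qquad\omega:=\lceil\log_9(2m)\rceil,\qquad\nu:=\omega(\ell+1).$$
Define
$$A(u):=\prod_{i=0}^{\ell}(u+2^{-i})^{2\omega},\qquad B(u):=A(-u),\qquad E(u):=\frac{A(u)-B(u)}{u}.$$
Both $A$ and $B$ are squares of degree $2\nu$.

**Lemma 1** *The polynomial $E-E(0)$ is SOS, and $E(0)\ge2^{-\nu\ell}$. Moreover, $A\ge2mB$ on $[\varepsilon,2]$.*

*Proof* The coefficients of $A$ are positive, so $E$ is a positive combination of even powers of $u$. Also $E(0)=2A'(0)\ge A(0)=2^{-\nu\ell}$.

For $u\in[\varepsilon,2]$ there is an $i\in\{0,\dots,\ell\}$ with $2^{-i}\le u\le2^{1-i}$. The ratio $|u-2^{-i}|/(u+2^{-i})$ is at most $1/3$ for this $i$, and at most $1$ for the others. Hence $B(u)/A(u)\le9^{-\omega}\le1/(2m)$. $\square$

**Lemma 2** *Let $1\le k\le m$. As a polynomial in indeterminates $A_j,B_j$, the expression*
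$$\prod_{j=1}^k(A_j-B_j)-\frac1k\sum_{j=1}^k(A_j-2mB_j)\prod_{i\ne j}(A_i+B_i)$$
*has nonnegative coefficients.*

*Proof* Each monomial contains exactly one of $A_j,B_j$ for every $j$. If it contains $b$ of the $B_j$, its coefficient is $(-1)^b-1+(2m+1)b/k$. This is zero for $b=0$ and positive for $b\ge1$. $\square$

**Lemma 3** *Let $\deg g_j\le d$ and $1-g_j\in Q_d(g;h)$ for $j=1,\dots,m$. Suppose that*
$$-1=\sum_J\sigma_J\prod_{j\in J}(g_j+\varepsilon)+rh,\tag{5}$$
*where the $\sigma_J$ are SOS and all terms have degree at most $D$. Then $-1\in Q_k(g;h)$ for $k=D+(2m\nu+1)d$.*

*Proof* Let $A_j,B_j,E_j$ be the polynomials obtained by substituting $u=g_j+\varepsilon$ in $A,B,E$. Multiplying (5) by $\prod_jE_j$ gives
$$-\prod_{j=1}^mE_j=\sum_J\Big(\sigma_J\prod_{j\notin J}E_j\Big)\prod_{j\in J}(A_j-B_j)+rh\prod_{j=1}^mE_j.\tag{6}$$
The expressions in large parentheses are SOS.

By Lemma 1 and the Markov–Lukács theorem on $[\varepsilon,1+\varepsilon]$, there are univariate SOS $\tau_0,\tau_1$ with
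$$A_j-2mB_j=\tau_0(g_j)+\tau_1(g_j)\,g_j(1-g_j).\tag{7}$$
Since $g_j(1-g_j)=(1-g_j)^2g_j+g_j^2(1-g_j)$, this polynomial lies in $Q_{(2\nu+1)d}(g;h)$.

Every monomial in the $A_j,B_j$ is a square. Lemma 2 therefore gives
$$\prod_{j\in J}(A_j-B_j)\in Q_{(2\nu|J|+1)d}(g;h).$$
Thus the right-hand side of (6) lies in $Q_k(g;h)$. Finally, $\prod_jE_j-E(0)^m$ is SOS by Lemma 1. Add it to (6) and divide by $E(0)^m$. $\square$

**Theorem 1** *Let $g_1,\dots,g_m\in\mathbb R[z_1,\dots,z_N]$ have degree at most $d$, where $d$ is even. Assume that $g_1=1-\|z\|^2$, and that the absolute values of the coefficients of each other $g_j$ sum to at most one. Let $0<\varepsilon\le1/2$. If the system $g_j\ge-\varepsilon$ $(j=1,\dots,m)$ has no real solution, then $-1\in Q_k(g)$ for*
$$k=D(N,m,d)+O\big(dm\log(2m)\log(1/\varepsilon)\big),$$
*where the implied constant is absolute.*

*Proof* Identity (3) for the polynomials $g_j+\varepsilon$ gives (5). It remains to check that $1-g_j\in Q_d(g)$, which is clear for $j=1$.

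We have $1-z_i^2=g_1+\sum_{l\ne i}z_l^2$ and $1-v^2z_i^2=(1-v^2)+v^2(1-z_i^2)$. By induction, $1-v^2\in Q_d(g)$ for every monomial $v$ of degree at most $d/2$. Any monomial of degree at most $d$ is a product $vw$ of two such monomials, and
$$2(1\pm vw)=(v\pm w)^2+(1-v^2)+(1-w^2).$$
Each $1-g_j$ with $j\ge2$ is a nonnegative combination of these polynomials and the constant $1$. $\square$

**Corollary 1** *Let $K=\{z:g(z)\ge0\}$ be nonempty, with a ball constraint $R^2-\|z\|^2\ge0$ among the constraints. Let $\mathcal F$ be a bounded set of polynomials of bounded degree. There is a constant $C$ with the following property. If $f\in\mathcal F$ and $f\ge\delta$ on $K$, where $0<\delta\le1/2$, then $-1\in Q_k(-f,g)$ for some $k\le C\log(1/\delta)$.*

*Proof* Scale the variables and polynomials so that the normalization of Theorem 1 holds. This changes $\delta$ by a constant factor. By Łojasiewicz's inequality [4, Sect. 2.6] on the ball $\|z\|^2\le2$, a point with $g_j\ge-\varepsilon$ for all $j$ lies within distance $C_1\varepsilon^\theta$ of $K$. Here $C_1$ and $\theta\in(0,1]$ depend only on $g$.

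At such a point $f\ge\delta-C_2\varepsilon^\theta$, with $C_2$ uniform over $\mathcal F$. This exceeds $\varepsilon$ if $\varepsilon=c\delta^{1/\theta}$ for a small constant $c$. Apply Theorem 1 to the system $(-f,g)$. $\square$

**Remark 1** Let $f^*=\min_Kf$, and put $f^{[k]}:=\sup\{\lambda:-1\in Q_k(\lambda-f,g)\}$. For fixed $\lambda$ the condition is an SDP with one more multiplier than Lasserre's relaxation. Corollary 1 gives
$$0\le f^*-f^{[k]}\le e^{-ck}\quad\text{for all large }k,$$
where $c>0$ depends on the problem.

The same applies to the handicap of a $\mathcal P$-matrix. There $\sum_i\alpha_i$ has a positive minimum on $\mathcal K$, so $p_{\hat\kappa+\delta}\ge c'\delta$ on $\mathcal K$. A ball constraint is obtained by adding the two norm constraints. Hence refuting $p_\kappa\le0$ on $\mathcal K$, in place of (2), gives upper bounds that converge exponentially fast to $\hat\kappa(M)$.

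## 4 An upper bound on the order for $\mathcal P$-matrices

For the system that arises from a $\mathcal P$-matrix, an explicit identity of type (5) follows from Cramer's rule. In this section $n\ge2$ and $h:=1-\|x\|^2$.

**Lemma 4** *Suppose that all principal minors of $M\in\mathbb R^{n\times n}$ are at least $1$, and that all minors have absolute value at most $H$. Put $\eta:=1/(4n^4H^2)$ and $u_i:=\eta-\psi_i$. Then*
$$-1=\sum_J\sigma_J\prod_{i\in J}u_i+rh,\tag{8}$$
*with terms of degree at most $2n+2$. The $\sigma_J$ are SOS and are bounded by $(nH)^{O(n)}$ on $\mathbb S$.*

*Proof* Write $f\preceq f'$ if $f'-f$ has the form of the right-hand side of (8), with SOS multipliers and the stated degrees. Let $y=Mx$, and put
$$a_i:=x_i^2+u_i,\qquad b_i:=y_i^2+u_i,\qquad c_i:=a_i+b_i=(x_i-y_i)^2+2\eta.$$
Then $a_iy_i+b_ix_i=\eta(x_i+y_i)$. So the matrix $G:=\operatorname{diag}(a)M+\operatorname{diag}(b)$ satisfies $Gx=\eta(x+y)$, and therefore
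$$\|x\|^2\det G=\eta\sum_{k,i}\operatorname{adj}(G)_{ki}\,x_k(x_i+y_i).\tag{9}$$

By multilinearity in the rows, $\det G=\sum_J\det M_{JJ}\prod_{i\in J}a_i\prod_{i\notin J}b_i$. The principal minors are at least one, so
$$\prod_ic_i\preceq\|x\|^2\det G.\tag{10}$$
In the same way,
$$\operatorname{adj}(G)_{ki}=\sum_{J\not\ni i}\gamma_{kiJ}\,\pi_{iJ},\qquad\pi_{iJ}:=\prod_{l\in J}a_l\prod_{l\notin J\cup\{i\}}b_l.$$
Each $\gamma_{kiJ}$ is $0$, $\pm1$ or a signed minor of $M$. Hence $|\gamma_{kiJ}|\le H$.

Direct expansion gives
$$c_i\mp\sqrt\eta\,x_k(x_i+y_i)=u_i+\tfrac34(x_i-y_i)^2+\Big(\sqrt\eta\,x_k\mp\frac{x_i+y_i}2\Big)^2+\eta\sum_{l\ne k}x_l^2+\eta h.$$
Thus $\gamma_{kiJ}\,\eta x_k(x_i+y_i)\preceq H\sqrt\eta\,c_i$, by an identity of degree two in which $u_i$ is the only one of the $u_l$ to appear. Multiply by $\pi_{iJ}$ and sum over $k,i,J$. Since $\sum_J\pi_{iJ}=\prod_{l\ne i}c_l$, identity (9) yields
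$$\|x\|^2\det G\preceq n^2H\sqrt\eta\prod_ic_i=\tfrac12\prod_ic_i.$$

Together with (10), this gives $\prod_ic_i\preceq0$. As $\prod_ic_i-(2\eta)^n$ is SOS, division by $(2\eta)^n$ gives (8). Before this division, each multiplier is a sum of $2^{O(n)}$ products of $O(n)$ factors, each bounded by $(nH)^{O(1)}$ on $\mathbb S$. This proves the size bound. $\square$

In particular, $\max_i\psi_i>\eta$ on $\mathbb S$. Since $\|M\|\le nH$, we obtain $\hat\kappa(M)\le n^5H^3$, in agreement with [7].

**Theorem 2** *Let $M\in\mathbb Z^{n\times n}$ be a $\mathcal P$-matrix whose minors have absolute value at most $H$. Then*
$$\kappa^{(t)}(M)\le2^{O(n\log n\,\log^2(nH))}\qquad\text{for some }t=O(n\log n\,\log(nH)).$$
*In particular, $\kappa^{(t)}(M)\le2^{O(nL^2\log n)}$ for some $t=O(nL\log n)$.*

*Proof* Put $\Gamma:=nH$, $g_i:=-\psi_i/\Gamma$ and $\varepsilon:=\eta/\Gamma$. The quadratic form $\|x\|^2-g_i$ is nonnegative, so $1-g_i$ is an SOS plus $h$. Apply Lemmas 4 and 3 with $m=n$, $d=2$ and $D=2n+2$. For $t:=2n\nu+n+2$ we obtain
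$$-1=s_0-\frac1\Gamma\sum_is_i\psi_i+rh,\qquad\deg s_i\le2t-2\quad(i\ge1).\tag{11}$$
Here $\ell=O(\log(nH))$ and $\nu=O(\ell\log n)$, so $t$ has the stated size.

Next we bound $s_1,\dots,s_n$ on $\mathbb S$. Let $\sigma_J$ denote the multipliers in (5), which are bounded by $(nH)^{O(n)}$. The proof of Lemma 3 gives
$$s_i=E(0)^{-n}\,\tau_1(g_i)(1-g_i)^2\sum_{J\ni i}\frac{\sigma_J}{|J|}\prod_{j\notin J}E_j\prod_{j\in J\setminus\{i\}}(A_j+B_j).$$
On $\mathbb S$ we have $|g_j|\le1$, so $A_j,B_j,E_j\le9^\nu$. The univariate identity behind (7) gives $\tau_1\le5\cdot9^\nu$ on $[1/3,2/3]$. By (4), $\tau_1\le2^{O(\nu)}$ on $[-1,1]$. Lemma 1 now shows that $s_i\le S$ on $\mathbb S$, where $S=2^{O(n\nu\ell)}$.

We turn this bound into an identity. Take an orthonormal basis $\phi=(\phi_1,\dots,\phi_T)$ of the polynomials of degree at most $t-1$ restricted to $\mathbb S$, with respect to the uniform probability measure. Then $T\le2^{n+t}$, and rotation invariance gives $\phi^T\phi=T$ on $\mathbb S$.

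On $\mathbb S$ we may write $s_i=\phi^TZ\phi$, where $Z$ is positive semidefinite. Its trace is the mean of $s_i$, which is at most $S$. Hence $TS-s_i$ agrees on $\mathbb S$ with the SOS $\phi^T(SI-Z)\phi$. A polynomial that vanishes on $\mathbb S$ is divisible by $h$, so $TS-s_i$ is an SOS plus a multiple of $h$, both of degree at most $2t-2$.

Now let $4\kappa=TS$, and write
$$p_\kappa=\Big(x^TMx+\sum_is_i\psi_i\Big)+\sum_i(\alpha_i-\psi_i)s_i+\sum_i\alpha_i(4\kappa-s_i).$$
By (11), the first term equals $x^TMx+\Gamma\|x\|^2+\Gamma s_0$ modulo $h$, and this is SOS. So (2) holds at order $t$. $\square$

## 5 Lower bounds

For real $a\ge1$, consider
$$M_a=\begin{pmatrix}1&a&0\\0&1&a\\a&0&1\end{pmatrix},\qquad\psi_j(x)=x_j^2+ax_jx_{j+1},$$
with indices taken modulo three. Its principal minors are $1$ and $1+a^3$, and $\|M_a\|=1+a$.

Cyclic matrices of this kind appear in [13], and related ones in [6, Sect. 6.1] and [7]. The obstruction below is a quantitative relative of the sign obstructions for quadratic modules studied by Jacobi and Prestel [8]. To measure it we localize the integral estimate in Newman's lower bound [14].

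**Lemma 5** *Let $f$ be a univariate polynomial of degree at most $2t$, with $1\le f\le F$ on $[-b,b]$. Let $0<\rho<b/(6t^2)$. Then*
$$\int_0^\rho\Big|\ln\frac{f(u)}{f(-u)}\Big|\frac{du}u\le1+\frac{\pi^2}2\min\Big\{2t,\ \frac{2+\ln F}{\ln(b/(6t^2\rho))}\Big\}.$$

*Proof* Factor $f$ over $\mathbb C$. A zero $\zeta$ contributes at most
$$\int_0^\rho\ln\frac{u+|\zeta|}{\big|u-|\zeta|\big|}\,\frac{du}u.$$
The corresponding integral over $(0,\infty)$ equals $\pi^2/2$. If $|\zeta|>6t\rho$, the logarithm is at most $3u/|\zeta|$, so the contribution is at most $1/(2t)$. These zeros contribute at most $1$ in total.

Let $Z\le2t$ be the number of remaining zeros. By (4), $|f|\le e^2F$ on the disc $|z|\le b/t$. Since $f(0)\ge1$, Jensen's formula gives $Z\ln(b/(6t^2\rho))\le2+\ln F$. $\square$

For $t\ge1$ put $b:=1/(16t^2)$ and
$$\xi(v,w):=\frac{(1,v,w)}{\sqrt{1+v^2+w^2}},\qquad\mathcal C_t:=\{\pm\xi(v,w):|v|,|w|\le b\}.$$

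**Lemma 6** *There are absolute constants $c_0>0$ and $a_0$ with the following property. Let $a\ge a_0$. Let $s_1,s_2,s_3$ be polynomials of degree at most $2t$, nonnegative on $\mathbb S$, such that*
$$\sum_{j=1}^3(1+s_j)\psi_j\ge0\quad\text{on }\mathbb S.\tag{12}$$
*Then $t\ge c_0\ln a$. If moreover $t\le a^{1/32}$, then $\max_j\max_{\mathcal C_t}s_j\ge\exp(c_0\ln^2a)$.*

*Proof* We may assume $t\le a^{1/32}$, since otherwise the first claim is clear. Define
$$f_j(v,w):=(1+v^2+w^2)^t\Big(1+\frac{s_j(\xi)+s_j(-\xi)}2\Big).$$
Only monomials of even degree survive the averaging, so $f_j$ is a polynomial of degree at most $2t$. We have $f_j\ge1$ and $\sum_jf_j(v,w)\psi_j(1,v,w)\ge0$. On $[-b,b]^2$ we also have
$$f_j\le F:=2\Big(1+\max_l\max_{\mathcal C_t}s_l\Big).$$

Let $\rho:=a^{-1/4}$ and $v,w\in[\rho^2,\rho]$. Put $(m_1,m_2,m_3):=(v,vw,w)$ and
$$P_1:=(v,-w),\qquad P_2:=(-v,-w),\qquad P_3:=(-v,w).$$
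For large $a$, the second term of each $\psi_k$ dominates at these points, and
$$\tfrac45am_k\le|\psi_k(1,P_j)|\le\tfrac65am_k.$$
The value $\psi_k(1,P_j)$ is positive exactly when $k=j$. Therefore, for $\{j,k,l\}=\{1,2,3\}$,
$$\tfrac65m_jf_j(P_j)\ge\tfrac45\big(m_kf_k(P_j)+m_lf_l(P_j)\big)\ge\tfrac85\sqrt{m_km_lf_k(P_j)f_l(P_j)}.$$
Multiply these three inequalities. The $m_j$ cancel, and we get
$$\frac12\sum_{j}\sum_{k\ne j}\ln\frac{f_j(P_j)}{f_j(P_k)}\ge3\ln\frac43.\tag{13}$$

Average (13) with $\ln v$ and $\ln w$ independent and uniform on $[2\ln\rho,\ln\rho]$, an interval of length $\frac14\ln a$. For large $a$,
$$\frac b{6t^2\rho}=\frac{a^{1/4}}{96t^4}\ge a^{1/9}.$$
Apply Lemma 5 with one coordinate fixed. It shows that changing the sign of the other coordinate changes $\ln f_j$ by at most $4I/\ln a$ in mean absolute value, where
$$I:=1+\frac{\pi^2}2\min\Big\{2t,\ \frac{9(2+\ln F)}{\ln a}\Big\}.$$
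Any two of the points $P_j$ differ by at most two sign changes. So (13) gives $24I/\ln a\ge3\ln(4/3)$. Both entries of the minimum are therefore $\Omega(\ln a)$, which proves both claims. $\square$

**Theorem 3** *Fix $n\ge3$. Let $W(t,L)$ be the maximum of $\kappa^{(t)}(M)$ over all integer $n\times n$ $\mathcal P$-matrices of bit size at most $L$. There are constants $c,C>0$ such that, for all large $L$:*

1. *$W(t,L)=\infty$ if $t\le cL$;*
2. *$2^{cL^2}\le W(t,L)\le2^{CL^2}$ if $CL\le t\le2^{cL}$.*

*Proof* The upper bound follows from Theorem 2, since $\kappa^{(t)}$ is nonincreasing in $t$.

Suppose that (2) holds for $M_a$, with $a$ large. Setting $\alpha=0$ shows that the polynomials $s_j(x,0)$, $j=1,2,3$, satisfy (12). Hence $t\ge c_0\ln a$.

Assume also that $t\le a^{1/32}$. We bound these polynomials in terms of $\kappa$. Put $\mu:=1+a$, so that $\mu b\ge1$. For $x\in\mathcal C_t$ we have $|\psi_j(x)|\le1+ab\le2\mu b$. If $\alpha\in[3\mu b,\mu/2]^3$, then all terms on the right of (2) are nonnegative, and $\alpha_j-\psi_j\ge\mu b$. Consequently
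$$0\le s_j(x,\alpha)\le\frac{p_\kappa(x,\alpha)}{\mu b}\le\frac{1+6\kappa}b.$$

Map $[3\mu b,\mu/2]$ affinely onto $[-1,1]$. The point $0$ goes to $-(1+\delta)$ with $\delta\le6/(5t^2)$. Applying (4) to each of the three variables $\alpha_i$ gives
$$s_j(x,0)\le16e^{10}t^2(1+6\kappa)\qquad(x\in\mathcal C_t).$$
Lemma 6 now implies $\kappa\ge\exp(\Omega(\ln^2a))$.

For $n>3$ use $M_a\oplus I_{n-3}$. Setting the additional variables to zero turns (2) into an identity for $M_a$, so the same bounds hold. Within bit size $L$ we can choose an integer $a$ with $\ln a=\Theta(L)$. $\square$

Thus, already for $3\times3$ matrices, an order exponential in $L$ is needed to obtain a bound that is polynomial in the handicap. The same example shows that the results of Sect. 3 are sharp.

**Theorem 4** *For all small $\varepsilon>0$ there is a system as in Theorem 1, with $N=3$, $m=5$ and $d=2$, for which $-1\in Q_k(g)$ requires $k=\Omega(\log(1/\varepsilon))$. There is also a fixed problem as in Remark 1 with $f^*-f^{[k]}\ge e^{-O(k)}$.*

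*Proof* Take $a=\lfloor\varepsilon^{-1/8}\rfloor$ and
$$g_1=1-\|x\|^2,\qquad g_2=-g_1/4,\qquad g_{2+j}=-\psi_j/(1+a).$$
Suppose that all $g_j(x)\ge-\varepsilon$. Then $\|x\|^2\ge1/2$. Lemma 4 with $H=1+a^3$ gives $\max_j\psi_j(x)/(1+a)=\Omega(a^{-7})$, which exceeds $\varepsilon$ for small $\varepsilon$. So the relaxed system is infeasible.

A certificate $-1\in Q_k(g)$ gives $\sum_js_j\psi_j\ge1+a\ge-\sum_j\psi_j$ on $\mathbb S$. This is (12), so $k=\Omega(\ln a)$.

For the second claim, minimize $-y$ subject to
$$\|x\|^2=1,\qquad y\ge0,\qquad\|x\|^2+y^2\le2,\qquad x_jx_{j+1}+yx_j^2\le0\quad(j=1,2,3),$$
with the equation written as two inequalities. The point $x=(1,0,0)$, $y=0$ is feasible. No point with $y>0$ is feasible, by Lemma 4 applied to $M_{1/y}$. Hence $f^*=0$. Substituting $y=1/a$ in a certificate for $\lambda=-1/a$ gives (12), after scaling the multipliers. Again $k=\Omega(\ln a)$. $\square$

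## 6 Does the hierarchy converge finitely?

The first relaxation is exact for $2\times2$ sufficient matrices [6, Lemma 6]. For general $\mathcal P$-matrices no order need be exact.

**Theorem 5** *There is a $5\times5$ integer $\mathcal P$-matrix $M$ with $\kappa^{(t)}(M)>\hat\kappa(M)$ for every $t$.*

*Proof* Choose an integer $\beta\ge2$ with $(\beta^2-1)/4\ge\hat\kappa(M_3)$, where $M_3$ is the matrix $M_a$ with $a=3$. Let
$$M=M_3\oplus\begin{pmatrix}1&0\\2\beta&1\end{pmatrix}.$$
For the second block, $\psi_4=x_4^2$ and $\beta^2\psi_4+\psi_5=(\beta x_4+x_5)^2$. Its handicap is therefore $(\beta^2-1)/4$, attained at $\bar x=(1,-\beta)/\sqrt{1+\beta^2}$. Since (1) is additive over blocks, $\hat\kappa:=\hat\kappa(M)=(\beta^2-1)/4$.

Suppose that $\kappa^{(t)}(M)=\hat\kappa$, and take identities (2) of order $t$ with $\kappa\to\hat\kappa$. Let $V=\mathbb S\times\mathbb R^5$. There is a bounded open set $U\subset V$, $U\ne\emptyset$, on which the inequality constraints of $\mathcal K$ are bounded away from zero. By (2), the multipliers $s_j$ are uniformly bounded on $U$.

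As $V$ is a connected analytic manifold, the supremum over $U$ is a norm on the finite-dimensional space of restrictions to $V$ of polynomials of degree at most $2t$. Passing to a subsequence, we obtain nonnegative polynomial functions $s_j$ on $V$ for which (2) holds on $V$ with $\kappa=\hat\kappa$.

Fix a unit vector $y\in\mathbb R^3$. For $0\le\tau\le1$, let $z(\tau)\in V$ be the point
$$x=\big(\tau y,\sqrt{1-\tau^2}\,\bar x\big),\qquad\alpha=(0,0,0,\psi_4(x),0).$$
There $p_{\hat\kappa}=\tau^2\sum_{j\le3}\psi_j(y)$. All terms on the right of (2) are nonnegative, except possibly the terms $-\tau^2\psi_j(y)s_j$ with $j=1,2,3$. Divide by $\tau^2$ and let $\tau\to0$. We obtain
$$\sum_{j=1}^3d_j\psi_j(y)\ge0,\qquad d_j:=1+s_j(z(0))>0.$$
The $d_j$ do not depend on $y$. Taking $y$ proportional to the vector with $y_j=1$, $y_{j+1}=-1$ and $y_{j+2}=0$ gives $d_{j+1}\ge2d_j$ for every $j$ modulo three. This is impossible. $\square$
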